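\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage{algorithm,algcompatible}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\DeclareMathOperator{\rev}{rev}
\renewcommand{\algorithmicensure}{\textbf{Result:}}
\algnewcommand\READONLY{\item[\textbf{Read-only:}]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Over-place power series arithmetic in multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm is over-place when its result occupies the cells of its input.
Let $\M(n)$ be the cost of an in-place accumulating product $C\pe AB$ of
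size-$n$ polynomials over a field. Dumas and Grenet compute the truncated
product $B\gets AB\bmod X^n$ and the quotient $B\gets B/A\bmod X^n$ over-place
with $O(1)$ extra field elements. They need a call stack and, for quasi-linear
$\M$, about $\M(n)\log n$ operations. We reduce the cost to $O(\M(n))$, with $A$
read-only and only $O(1)$ field elements and pointers beyond those of the
accumulating product. Within the same bounds, a series can be replaced by its
inverse or, in characteristic zero or at least $n$, by its logarithm or
exponential. The logarithmic factor also disappears from over-place Euclidean
division and from accumulating modular multiplication.

We then prove that this factor is unavoidable for the kind of algorithm used so
far. Suppose that a program is linear in $B$, multiplies only by linear forms in
the coefficients of $A$, and does not use their commutativity. With $s$ extra
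registers, it needs at least $n\ln\frac{n}{s+2}-n$ multiplications for the
over-place product. Over infinite fields this is tight up to a constant factor
when $s=o(n)$. For the quotient, such a program needs $n\ln\frac n2-n$
multiplications with any amount of memory.
\end{abstract}

\section{Introduction}
Newton iteration reduces the inverse, quotient, logarithm and exponential of
power series to a few polynomial products~\cite{MCA}. These reductions use a
linear amount of temporary memory. For the product itself, temporary memory can
be avoided at a constant factor in time~\cite{Roche,HR,GGR19}. It is natural to
ask whether the same holds for the operations built on it.

Giorgi, Grenet and Roche~\cite{GGR20} invert and divide series with $O(1)$ extra
registers, using the unwritten part of a separate output array as work space.
With quasi-linear multiplication they lose a factor $\log n$, unless they may
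also destroy the dividend. Dumas and Grenet~\cite{DG} do without any free output
space. They obtain in-place accumulating products $C\pe AB$, and from them
\emph{over-place} algorithms that replace $B$ by $AB$ or $B/A$ modulo $X^n$.
This second step again loses a factor $\log n$, and it needs a call stack. Their
Euclidean division, modular multiplication and Toeplitz-like product inherit
both overheads, and they leave the removal of the logarithmic factor as an open
problem. For integers modulo $2^n$, over-place multiplication and inversion have
recently been obtained with $O(n^{1+\epsilon})$ quantum gates and no
ancilla~\cite{HSW}.

The difficulty is that $(A,B)\mapsto(A,AB)$ is a bijection when $A$ is
invertible, so that no cell ever becomes free. We show that free cells are not
needed, and we also explain why the earlier method stops where it does. Let
$\M(n)$ be the cost of a given in-place accumulating product.
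\begin{itemize}
\item We compute $B\gets AB\bmod X^n$ and $B\gets B/A\bmod X^n$ in $O(\M(n))$
  operations, with $A$ read-only and $O(1)$ registers beyond those of the
  accumulating product (Corollary~\ref{cor:main}). Both problems contain the
  accumulating short product as a special case, so this reduction is optimal up
  to a constant factor.
\item We prove an $\Omega(n\log n)$ lower bound for \emph{non-commutative skew
  programs}, a class that contains the algorithms of~\cite{DG} for these two
  problems (Theorem~\ref{thm:lower}). For the quotient it holds with unlimited
  memory. For the product it holds with constant extra memory, and extends to a
  trade-off between multiplications and space. Over an infinite field our
  algorithms need only $O(n)$ non-scalar operations.
\item We perform Newton iteration over-place in $O(\M(n))$ operations. This
  covers every fixed rational map with invertible derivative and its functional
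  inverse. It also covers $\log$ and $\exp$ in characteristic zero or at least
  $n$ (Section~\ref{sec:newton}).
\item We remove the logarithmic factor and the added call stack from the
  Euclidean division, modular multiplication and Toeplitz-like product
  of~\cite{DG} (Section~\ref{sec:poly}).
\end{itemize}
The gain in time concerns quasi-linear $\M$. Our constants are large, and the
results are asymptotic.

The algorithms borrow cells that hold other data, and restore them afterwards.
This idea comes from register programs~\cite{BC} and catalytic
computation~\cite{BCKLS}; see~\cite{MSW} for recent fast algorithms in that
model. We use two known devices. One is the program of Buhrman, Cleve, Kouck\'y,
Loff and Speelman~\cite{BCKLS} that evaluates any power with four accesses to
its argument, extended to polynomials in~\cite{AFMSV}. The other is Whitehead's
factorization of $\operatorname{diag}(v,v^{-1})$ into elementary
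matrices~\cite{Milnor}. Gidney~\cite{Gidney} uses it in Shor's algorithm, on a
borrowed register that is repaired at the end. Our contribution is a recursion
that combines them: eight recursive calls with multiplier $A$ become a single
call with multiplier $A^8$, and neither this power nor its inverse is ever
stored.

After fixing the model, we develop accumulation with borrowed space in
Section~\ref{sec:acc}. Section~\ref{sec:over} gives the main algorithm and
Section~\ref{sec:lower}, which can be read independently, gives the lower bound.
Sections~\ref{sec:newton} and~\ref{sec:poly} contain the applications.

\subsection{Computational model}
We use the algebraic RAM of~\cite{DG} over a field $\F$. An algebraic register
holds a field element, and a pointer register holds an integer of $O(\log n)$
bits, for inputs of size $n$. Field operations and pointer arithmetic have unit
cost.

We fix an algorithm \textsf{MUL} that takes disjoint arrays $A$, $B$, $C$ of
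lengths $n$, $n$, $2n-1$, performs $C\pe AB$ in at most $\M(n)$ operations, and
restores $A$ and $B$. As usual, $\M(n)/n$ is non-decreasing and
$\M(kn)\le k^2\M(n)$. We call an algorithm \emph{in-place} if, besides its
arrays, it uses only \textbf{$O(1)$ algebraic registers, $O(1)$ pointer
registers, and the extra space of one call to \textsf{MUL}}. In particular it
adds no stack of pointers to that of \textsf{MUL}.

If $\F$ has the required roots of unity of power-of-two order, one can take
$\M(n)=O(n\log n)$ with $O(1)$ registers of each kind~\cite[\S4]{DG}. In that
case our algorithms use constant extra space in total.

\subsection{Notations}
The coefficients of a polynomial or series $U$ are $u_0,u_1,\dots$ A polynomial
has \emph{size} $n$ if its degree is less than $n$. A \emph{slice} of $U$ is a
polynomial $U_{[i,j)}=\sum_{i\le k<j}u_kX^{k-i}$. When $U$ is stored, this also
denotes the corresponding sub-array. We write $\rev(U)$ for an array read
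backwards. An array can be reversed or negated in-place in linear time. Hence an
algorithm for $Y\pe U$ also gives one for $Y\me U$.

\subsection{The halving algorithm}
If $B=L+X^hH$ with $L$ of size $h\le n$, then
\begin{equation}\label{eq:split}
 AB\bmod X^n=(AL\bmod X^h)+X^h\Bigl((AH\bmod X^{n-h})+(AL)_{[h,n)}\Bigr).
\end{equation}
The algorithm of~\cite{DG} takes $h=\lceil n/2\rceil$. It multiplies $H$ by $A$
recursively, accumulates $(AL)_{[h,n)}$ into it, and multiplies $L$ by $A$
recursively. The two half-size calls are the origin of the factor $\log n$.

\section{In-place accumulation of power series}\label{sec:acc}
We have no room to store intermediate series. We represent each of them by a
procedure that adds it to an array.

\begin{definition}
Let $U$ be a polynomial of size $m$, determined by some read-only arrays that we
call its \emph{source}. An \emph{accumulator} for $U$, of \emph{cost} $t$ and
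\emph{width} $w$, receives a \emph{target} array $Y$ of length $m$ and a
\emph{borrowed} array $W$ of length $w$. These are disjoint from each other and
from the source. It performs $Y\pe U$ in at most $t$ operations and restores
$W$, whatever the initial contents of $Y$ and $W$.
\end{definition}

For a linear map $\Lambda$ and a borrowed block $S$, the sequence
\begin{equation}\label{eq:linear}
 Y\me\Lambda(S);\qquad S\pe U;\qquad Y\pe\Lambda(S);\qquad S\me U
\end{equation}
adds $\Lambda(U)$ to $Y$ and restores $S$. For instance, every slice of $U$ has
an accumulator of cost $2t+O(m)$ and width $w+m$.

\subsection{Polynomial expressions and inverses}
Fix a polynomial $P\in\F[y_1,\dots,y_r]$. By expanding, write
\[
 P(y_1-z_1,\dots,y_r-z_r)=\sum_{j=1}^J p_j(y_1,\dots,y_r)\,q_j(z_1,\dots,z_r).
\]
Algorithm~\ref{alg:poly} is the four-access program of~\cite{BCKLS,AFMSV}, run
over the ring $\F[X]/(X^m)$. What matters for us is that the number of accesses
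does not depend on the degree of $P$.

\begin{algorithm}[ht]
\caption{Accumulating a polynomial expression.}\label{alg:poly}
\begin{algorithmic}[1]
\REQUIRE Accumulators for $\vec U=(U_1,\dots,U_r)$, of sizes at most $m$; a
 target $Y$ and borrowed blocks $\vec V=(V_1,\dots,V_r)$, $Z_1,\dots,Z_J$, all
 of length $m$; further borrowed space.
\ENSURE $Y\pe P(\vec U)\bmod X^m$.
\STATE $Y\me\sum_jZ_j\,q_j(\vec V)$;\hfill\COMMENT{all products are modulo $X^m$}
\STATE $\vec V\pe\vec U$;\quad $Z_j\pe p_j(\vec V)$ for all $j$;\quad $\vec V\me\vec U$;
\STATE $Y\pe\sum_jZ_j\,q_j(\vec V)$;
\STATE $\vec V\pe\vec U$;\quad $Z_j\me p_j(\vec V)$ for all $j$;\quad $\vec V\me\vec U$.\hfill\COMMENT{undo line 2}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:poly}
Suppose the accumulators for $U_1,\dots,U_r$ have costs $t_1,\dots,t_r$ and
widths at most $w$. Then Algorithm~\ref{alg:poly} is an accumulator for
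$P(\vec U)\bmod X^m$ of cost $4\sum_it_i+c\,\M(m)$ and width $w+cm$, where $c$
depends only on $P$.
\end{lemma}
\begin{proof}
Let $\vec v$ be the initial content of $\vec V$. Line 2 adds
$p_j(\vec v+\vec U)$ to $Z_j$ and restores $\vec V$. So lines 1 to 3 add
$\sum_jp_j(\vec v+\vec U)q_j(\vec v)=P(\vec U)$ to $Y$, and line 4 restores the
$Z_j$. Each accumulator is called four times.

The other instructions accumulate a bounded number of monomials in borrowed
blocks. We show that each takes $O(\M(m))$ operations and $O(m)$ further
borrowed cells. The truncated product of two distinct blocks is obtained from
\textsf{MUL} by~\eqref{eq:linear}, with $\Lambda$ the truncation. For a general
monomial we use induction on the degree, constants being trivial. If the
monomial is $V\cdot G$, with $V$ a block and $G$ of smaller degree, we
apply~\eqref{eq:linear} to $G$ with a new block $S$ and
$\Lambda(S)=VS\bmod X^m$.

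Note that \textsf{MUL} is only ever applied to borrowed blocks. The source
therefore remains read-only, even if \textsf{MUL} temporarily modifies its
operands.
\end{proof}

If $G\equiv1/U\bmod X^h$, the Newton iteration of order $K$ is
\begin{equation}\label{eq:newton}
 1/U\equiv G\sum_{k=0}^{K-1}(1-UG)^k\pmod{X^{Kh}}.
\end{equation}
Indeed, $U$ times the right-hand side is $1-(1-UG)^K$. With $K=8$, four
recursive calls multiply the precision by eight.

\begin{lemma}\label{lem:inv}
Suppose that $u_0\ne0$ and that, for all $m$, the polynomial $U\bmod X^m$ has an
accumulator of cost $O(\M(m))$ and width $O(m)$. Then the same holds for $1/U$.
\end{lemma}
\begin{proof}
For $m=1$, accumulate $u_0$ into a register set to zero and invert it. For
$m>1$, apply Lemma~\ref{lem:poly} to~\eqref{eq:newton} with $K=8$ and
$h=\lceil m/8\rceil$. The cost and width satisfy
\[
 t(m)\le4\,t(\lceil m/8\rceil)+O(\M(m)),\qquad
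 w(m)\le w(\lceil m/8\rceil)+O(m).
\]
Depth $j$ is reached only if $m>8^{j-1}$. The size there is
$m_j=\lceil m/8^j\rceil\le9m/8^j$, so that $\M(m_j)\le9\,\M(m)/8^j$. Hence
$\sum_j4^j\M(m_j)\le18\,\M(m)$ and $\sum_jm_j=O(m)$.
\end{proof}

Only two constructions in this paper nest calls to an unbounded depth. One is
the recursion above. The other is the iteration of Lemma~\ref{lem:poly} with
$P=y^8$ at a fixed size, to depth $O(\log n)$.

\begin{lemma}\label{lem:stack}
Both constructions are in-place if the accumulator they start from is in-place.
\end{lemma}
\begin{proof}
In both, the active calls form a chain of $O(\log n)$ instances of
Algorithm~\ref{alg:poly}, followed by at most one call to the starting
accumulator. An instance of size $m$ keeps the first $cm$ cells of its borrowed
array and lends the rest to its callee. While it waits, it holds no field
element outside the arrays. We record for it only its position in the program
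and the integer $8\lceil m/8\rceil-m$. This is $O(1)$ bits. All the records thus
fit in $O(1)$ pointer registers, where pushing and popping are a multiplication
and a division by a constant.

When a call returns, the caller recovers its parameters in $O(1)$ operations.
Its size $m$ follows from the callee's size and the top record. Its borrowed
array starts $cm$ cells before that of the callee. Its target is either the
outermost target, which we keep in a register, or a block $V_i$ of the next
instance up. That block is located in the same way from the next record.
\end{proof}

\subsection{Reducing the borrowed space}
A width of $O(m)$ may exceed the total length of the arrays at hand. We now
bring it down to $\epsilon m$. Implied constants may depend on the fixed number
$\epsilon>0$.

\begin{lemma}\label{lem:thin}
Fix a polynomial $P$ and $\epsilon>0$. Let $U_1,\dots,U_r$ have size $m$, and
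suppose all their slices have accumulators of cost $t$ and width $w$. Then all
slices of $P(U_1,\dots,U_r)$ have accumulators of cost $O(t+\M(m))$ and width
$w+\epsilon m+O(1)$.
\end{lemma}
\begin{proof}
Sums are accumulated term by term. A non-zero constant factor is handled by
dividing the target by it beforehand and multiplying afterwards. By induction on
the degree, with a smaller $\epsilon$, it remains to treat a product $UV$.

Fix an integer $K$ and cut $U$ and $V$ into $K$ slices of size
$\lambda=\lceil m/K\rceil$. Then $UV$ is a sum of $K^2$ shifted products of two
such slices. By Lemma~\ref{lem:poly} for $y_1y_2$ at size $2\lambda$, each
product has an accumulator of cost $O(t+\M(m))$ and width $w+2c\lambda$, where
$c$ does not depend on $K$. By~\eqref{eq:linear}, its contribution to the
required slice can be accumulated with $2\lambda$ more borrowed cells. It
suffices to take $K\ge2(c+1)/\epsilon$.
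\end{proof}

\begin{definition}
A series $U$ is \emph{light} if, for every fixed $\epsilon>0$, one in-place
algorithm accumulates any slice $U_{[i,m)}$ with cost $O(\M(m))$ and width
$\epsilon m+O(1)$. The algorithm and the constants may depend on the formula
that defines $U$ from its source. They may not depend on the content or length
of the source.
\end{definition}

When we work modulo $X^n$, we need this only for $m\le n$. A stored polynomial,
read in either direction, is light with width $0$. So is a series whose
coefficients can be generated in order, with $O(1)$ registers and $O(1)$
operations each.

\begin{proposition}\label{prop:light}
A fixed polynomial in light series is light. If $U$ is light and $u_0\ne0$, then
$1/U$ is light.
\end{proposition}
\begin{proof}
The first claim is Lemma~\ref{lem:thin}, applied to the truncations modulo
$X^m$.

For the second, taking $\epsilon=1$ shows that $U$ satisfies the hypothesis of
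Lemma~\ref{lem:inv}. With~\eqref{eq:linear}, there is thus a constant $c'$ such
that, for all $h$, the slices of $G=1/U\bmod X^h$ have accumulators of cost
$O(\M(h))$ and width $c'h$. Given $\epsilon$, let $K=\lceil2c'/\epsilon\rceil$
and $h=\lceil m/K\rceil$. The slices of $G$ and of $U\bmod X^m$ then have
accumulators of cost $O(\M(m))$ and width $\epsilon m/2+O(1)$. Now apply
Lemma~\ref{lem:thin}, with $\epsilon/2$, to the fixed
polynomial~\eqref{eq:newton}.

These algorithms are in-place. Apart from the recursion covered by
Lemma~\ref{lem:stack}, they nest a bounded number of calls.
\end{proof}

A long enough target can now lend the required space itself.

\begin{lemma}\label{lem:self}
Fix $\delta>0$ and let $Y$ have length $\ell\ge\delta m$. Let $F$ have size
$\ell$, and suppose its slices have in-place accumulators of cost $O(\M(m))$ and
width $\delta m/4+O(1)$. Then $Y\pe F$ can be performed in-place, with no
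borrowed array, in $O(\M(m))$ operations. This applies to $F=U_{[m-\ell,m)}$
when $U$ is light.
\end{lemma}
\begin{proof}
For $m$ above a constant, the width is at most $\lfloor\ell/2\rfloor$. We then
update each half of $Y$ while borrowing the other half. For bounded $m$ the
width is bounded, and extra registers serve as the borrowed array.
\end{proof}

\section{Fast over-place product and quotient}\label{sec:over}
Throughout this section, $U$ is a light series with $u_0\ne0$, whose source is
disjoint from the array $B$.

\subsection{Merging eight recursive calls into one}
For a unit $v$ of a commutative ring, Whitehead's sequence
\begin{equation}\label{eq:white}
 z\pe vy;\qquad y\me v^{-1}z;\qquad z\pe vy;\qquad (y,z)\gets(z,-y)
\end{equation}
takes the pair $(y,z)$ through $(y,z+vy)$, $(-v^{-1}z,z+vy)$ and
$(-v^{-1}z,vy)$ to $(vy,v^{-1}z)$. So accumulations suffice to multiply one
block by $U$, provided another block is divided by $U$.

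We cut $B$ into eight blocks and use the same borrowed block $Z$ for all of
them. At the end $Z$ has been divided by $U^8$, and we must repair it. This is
one problem of the original kind, eight times smaller, whose multiplier is only
about four times more expensive to accumulate. Algorithm~\ref{alg:borrow}
iterates this step.

\begin{algorithm}[ht]
\caption{Over-place product with borrowed space.}\label{alg:borrow}
\begin{algorithmic}[1]
\REQUIRE $B$ of length $m=8^e$; a borrowed array $W$ of length $\kappa m$.
\READONLY The source of $U$.
\ENSURE $B\gets UB\bmod X^m$.
\STATE Let $Z_0=B$. Let $Z_1,\dots,Z_e$ be consecutive blocks of $W$, with $Z_j$ of length $m/8^j$.
\FOR{$j=0$ \textbf{to} $e-1$}
\STATE Let $V=U^{8^j}$ and $\lambda=m/8^{j+1}$;\hfill\COMMENT{$V$ is not stored}
\FOR{$i=7$ \textbf{down-to} $0$}
\STATE Let $L=(Z_j)_{[0,i\lambda)}$ and $Y=(Z_j)_{[i\lambda,(i+1)\lambda)}$;
\STATE\label{lin:white} $(Y,Z_{j+1})\gets(VY,\;V^{-1}Z_{j+1})\bmod X^\lambda$;\hfill\COMMENT{by \eqref{eq:white}}
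\STATE\label{lin:off} $Y\pe(VL)_{[i\lambda,(i+1)\lambda)}$;
\ENDFOR
\ENDFOR
\STATE $Z_e\gets u_0^{\,m}Z_e$.\hfill\COMMENT{a single cell}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:borrow}
For a suitable integer constant $\kappa$, Algorithm~\ref{alg:borrow} computes
$UB\bmod X^m$ in-place in $O(\M(m))$ operations, and restores $W$.
\end{proposition}
\begin{proof}
Let $m_j=m/8^j$ and consider round $j$. When block $i$ is treated, the cells of
$L$ have not yet been changed in this round. By~\eqref{eq:split},
lines~\ref{lin:white} and~\ref{lin:off} put in $Y$ the $i$th block of $VZ_j$.
Round $j$ therefore has the effect
\[
 Z_j\gets U^{8^j}Z_j\bmod X^{m_j},\qquad
 Z_{j+1}\gets U^{-8^{j+1}}Z_{j+1}\bmod X^{m_{j+1}}.
\]
Round $j+1$ cancels the change to $Z_{j+1}$, and the last line cancels the
change to $Z_e$. Only the multiplication of $Z_0=B$ by $U$ remains.

For the cost, let $\mu\le m_j$. By Lemma~\ref{lem:inv}, both
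$U^{\pm1}\bmod X^\mu$ have accumulators of cost $O(\M(\mu))$ and width $O(\mu)$.
Apply Lemma~\ref{lem:poly} $j$ times with $P=y^8$. Each application changes the
cost $t$ to $4t+c\,\M(\mu)$ and adds $c\mu$ to the width. We obtain accumulators
for $V^{\pm1}\bmod X^\mu$ with
\[
 \text{cost}\quad O\bigl(4^j\M(m_j)\bigr)=O\bigl(2^{-j}\M(m)\bigr),\qquad
 \text{width}\quad O\bigl((j+1)m_j\bigr)=O(m),
\]
where the constants do not depend on $j$. They are in-place by
Lemma~\ref{lem:stack}.

Apart from swaps and negations, round $j$ consists of $32$ accumulations. Each
adds a slice of the product of $V^{\pm1}$ by a stored block, disjoint from the
target. By Lemma~\ref{lem:poly} and~\eqref{eq:linear}, they satisfy the same two
bounds. They borrow the part of $W$ beyond $Z_e$, which is long enough if
$\kappa$ is large. The total cost is $\sum_jO(2^{-j}\M(m))=O(\M(m))$. The last
line needs only $u_0$, obtained as in Lemma~\ref{lem:inv}, and $3e$ squarings.
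\end{proof}

\subsection{Removing the borrowed space}
We now use~\eqref{eq:split} with an unbalanced splitting, so that the low part
of $B$ can be lent while the high part is multiplied.

\begin{algorithm}[ht]
\caption{Over-place product by a light series.}\label{alg:over}
\begin{algorithmic}[1]
\REQUIRE $B$ of length $n$; a light series $U$ with $u_0\ne0$.
\READONLY The source of $U$.
\ENSURE $B\gets UB\bmod X^n$.
\WHILE{$n>\kappa$}
\STATE Let $m$ be the largest power of $8$ with $(\kappa+1)m\le n$;
\STATE Let $L=B_{[0,n-m)}$ and $H=B_{[n-m,n)}$;
\STATE $H\gets UH\bmod X^m$;\hfill\COMMENT{Algorithm~\ref{alg:borrow}, borrowing $L$}
\STATE $H\pe(UL)_{[n-m,n)}$;\hfill\COMMENT{Lemma~\ref{lem:self}}
\STATE $n\gets n-m$;
\ENDWHILE
\STATE Compute $U\bmod X^n$ in extra registers and multiply $B_{[0,n)}$ by it.\hfill\COMMENT{$n\le\kappa$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
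Algorithm~\ref{alg:over} replaces $B$ by $UB\bmod X^n$, in-place, in $O(\M(n))$
operations.
\end{theorem}
\begin{proof}
By~\eqref{eq:split}, an iteration writes the top $m$ coefficients of the result
and leaves the same problem on $L$. The array $L$ has at least $\kappa m$ cells,
so Proposition~\ref{prop:borrow} applies. Moreover $m>\delta n$ for
$\delta=1/(8\kappa+8)$, and $UL$ is light by Proposition~\ref{prop:light}. So
Lemma~\ref{lem:self} applies too, and an iteration at size $n$ costs $O(\M(n))$.
After $k$ iterations the size is at most $(1-\delta)^kn$. The total is thus
$\sum_kO\bigl((1-\delta)^k\M(n)\bigr)=O(\M(n))$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $A$ and $B$ have size $n$, with $A$ read-only. Then $B\gets AB\bmod X^n$
and, if $a_0\ne0$, $B\gets B/A\bmod X^n$ can be performed in-place in $O(\M(n))$
operations.
\end{corollary}
\begin{proof}
Take $U=A$ or $U=1/A$. For a product by $A=X^vA'$ with $a'_0\ne0$, multiply by
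$A'$ and shift the result. The case $A=0$ is trivial.
\end{proof}

In matrix terms, these are the over-place product and system solving for a lower
triangular Toeplitz matrix. Reversing $B$ gives the upper triangular case.
Table~\ref{tab:compare} compares the result with earlier ones.

\begin{table}[ht]\centering
\caption{Reductions to quasi-linear multiplication with $O(1)$ extra field elements.}\label{tab:compare}
\begin{tabular}{llcccc}
\toprule
Algorithm & Operation & Time & Output array & Pointers & $A$\\
\midrule
\cite[Thm.~2.5]{GGR20} & $B/A$ & $O(\M(n)\log n)$ & separate & $O(1)$ & read-only\\
\cite[Cor.~2.6]{GGR20} & $B/A$, erasing $B$ & $O(\M(n))$ & separate & $O(1)$ & read-only\\
\cite[\S6]{DG} & $AB$, $B/A$ & $O(\M(n)\log n)$ & $B$ & $O(\log n)$ & restored\\
Algorithm~\ref{alg:over} & $AB$, $B/A$ & $O(\M(n))$ & $B$ & $O(1)$ & read-only\\
\bottomrule
\end{tabular}
\end{table}

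\begin{remark}
The reduction also goes the other way. For $F$, $G$, $C$ of size $n$,
\[
 (1+X^nF)(G+X^nC)\equiv\frac{G+X^nC}{1-X^nF}\equiv G+X^n(C+FG)\pmod{X^{2n}}.
\]
So each operation of Corollary~\ref{cor:main} contains $C\pe FG\bmod X^n$. A
full accumulating product consists of two such short products, one of them on
reversed arrays.
\end{remark}

\section{Over-place multiplicative complexity}\label{sec:lower}
Our algorithm raises borrowed data to powers, and it uses commutativity when it
expands $P(\vec y-\vec z)$. The algorithms of~\cite{DG} do neither. We show that
no program of their kind avoids the logarithmic factor, whatever bilinear
formulae and schedule it uses.

Let $A=1+a_1X+\dots+a_{n-1}X^{n-1}$, with indeterminate coefficients
$a=(a_1,\dots,a_{n-1})$.

\begin{definition}
A \emph{skew program} has three kinds of registers. The first $n$ hold $B$ and
receive the result. Any number $w$ of \emph{borrowed} registers have arbitrary
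contents, which must be restored. Finally, $s$ \emph{extra} registers start at
zero and may end with any content. An instruction is either
\begin{itemize}
\item an arbitrary $\F$-linear map on the vector of registers, or
\item a \emph{product} $x_k\pe\ell(a)x_j$ or $x_k\gets\ell(a)x_j$, where $\ell$
  is a linear form in $1,a_1,\dots,a_{n-1}$, and $j=k$ is allowed.
\end{itemize}
Only products are counted, and the values $\ell(a)$ take neither time nor space.
The program is \emph{non-commutative} if it is correct when the $a_i$ are
non-commuting indeterminates.
\end{definition}

A bilinear formula remains valid for non-commuting operands. Hence, for $a_0=1$,
the over-place product and quotient of~\cite{DG} are non-commutative skew
programs with $s=O(1)$, for every choice of the underlying bilinear formulae.

\begin{theorem}\label{thm:lower}
Over any field, and with any number of borrowed registers, a non-commutative
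skew program with $s$ extra registers needs
\begin{enumerate}[label=(\roman*)]
\item at least $n\ln\frac{n}{s+2}-n$ products for $B\gets AB\bmod X^n$;
\item at least $n\ln\frac n2-n$ products for $B\gets A^{-1}B\bmod X^n$, for
  every $s$.
\end{enumerate}
\end{theorem}

The proof cuts the run of a program into $n-1$ phases. It shows that $a_j$ must
be recoverable from the forms used in any $j+s+1$ consecutive phases. This
forces about $n/(j+s+1)$ products on account of $a_j$, and the next lemma shows
that these contributions add up. Its proof is the sliding-window argument from
multilevel diversity coding~\cite{JML}.

\begin{lemma}\label{lem:window}
Let $S_1,\dots,S_{n-1}$ be spaces of linear forms in $a$. Suppose that, for all
$j\ge1$, the sum of any $j+s+1$ consecutive spaces contains $a_j$. Then
$\sum_k\dim S_k\ge n\ln\frac n{s+2}-n$.
\end{lemma}
\begin{proof}
We may assume $s+2<n$. Set $S_k=0$ for all other integers $k$. Let
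$\mathcal A_j$ be the span of $a_1,\dots,a_j$, with $\mathcal A_0=0$, and let
\[
 f_j(m)=\sum_{k\in\mathbb Z}
 \dim\bigl((\mathcal A_j+S_{k+1}+\dots+S_{k+m})/\mathcal A_j\bigr).
\]
Take two windows of length $m\ge1$, shifted by one. The sum of their spaces is
that of a window of length $m+1$, and the intersection contains that of a window
of length $m-1$. Grassmann's formula gives $f_j(m+1)+f_j(m-1)\le2f_j(m)$. Since
$f_j(0)=0$, the ratio $f_j(m)/m$ is non-increasing.

Let $j\ge1$ and $m=j+s+1<n$. Each of the $n-m$ windows of length $m$ inside
$\{1,\dots,n-1\}$ contains $a_j$. Its term in $f_{j-1}(m)$ thus exceeds its term
in $f_j(m)$ by one. For the other windows, the first term is at least the
second. Hence
\[
 \frac{f_{j-1}(m-1)}{m-1}\ \ge\ \frac{f_{j-1}(m)}m\ \ge\ \frac{f_j(m)}m+\frac{n-m}m.
\]
Chaining these inequalities for $j=1,\dots,n-s-2$ yields
\[
 \sum_k\dim S_k=f_0(1)\ge\frac{f_0(s+1)}{s+1}
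 \ge\sum_{m=s+2}^{n-1}\frac{n-m}m\ge n\ln\frac n{s+2}-n.\qedhere
\]
\end{proof}

To define the phases we use linear representations of non-commutative
series~\cite{BR}, in the spirit of Nisan's bounds for branching
programs~\cite{Nisan}. Let $N=N(a)$ be the matrix of order $n+w$ that acts as
multiplication by $A-1$ on $\F[X]/(X^n)$, and as zero on the borrowed registers.

\begin{lemma}\label{lem:rep}
Let $D=\operatorname{diag}(\ell_1,\dots,\ell_t)$, where the $\ell_i$ are
homogeneous linear forms in $a$. Let $P$, $Q$, $H$ be matrices over $\F$ such
that, in non-commuting variables,
\begin{equation}\label{eq:rep}
 N^{k+1}=PD(HD)^kQ\qquad\text{for all }k\ge0.
\end{equation}
Suppose that for every $\tau$ the corner $(H_{ij})_{j\le\tau<i}$ has rank at
most $s$. Then $t\ge n\ln\frac n{s+2}-n$.
\end{lemma}
\begin{proof}
Compare the coefficients of each word of length $k+1$ in~\eqref{eq:rep}. By
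multilinearity, for all points $\alpha_0,\dots,\alpha_k\in\F^{n-1}$,
\[
 N(\alpha_0)\cdots N(\alpha_k)=P\,D(\alpha_0)HD(\alpha_1)\cdots HD(\alpha_k)\,Q.
\]
This is the only use of non-commutativity. Let $E\subseteq\F^t$ be spanned by
the columns of all the matrices $D(\alpha_0)H\cdots HD(\alpha_k)Q$, for $k\ge0$.
For $y\in E$ and $\alpha\in\F^{n-1}$ we then have
\begin{equation}\label{eq:inter}
 D(\alpha)Hy\in E\qquad\text{and}\qquad PD(\alpha)Hy=N(\alpha)Py,
\end{equation}
as one checks on the generators. Also $PE$ is the ideal generated by $X$ in
$\F[X]/(X^n)$, which has dimension $n-1$.

Let $E_\tau=\{y\in E: y_i=0\text{ for }i>\tau\}$ and $g(\tau)=\dim PE_\tau$. The
function $g$ goes from $g(0)=0$ to $g(t)=n-1$ by steps of $0$ or $1$. We claim
that
\begin{equation}\label{eq:claim}
 g(\tau)-g(\sigma)>j+s\quad\Longrightarrow\quad
 a_j\in\operatorname{span}(\ell_{\sigma+1},\dots,\ell_\tau).
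\end{equation}
Suppose $\sigma<\tau$ and $a_j$ is not in this span. Then some point $\alpha$
has non-zero $j$th coordinate, and $\ell_i(\alpha)=0$ for $\sigma<i\le\tau$. By
the rank hypothesis, the subspace
\[
 E'=\{y\in E_\tau:(Hy)_i=0\text{ for }i>\tau\}
\]
has codimension at most $s$ in $E_\tau$. Thus $\dim PE'\ge g(\tau)-s$. For
$y\in E'$, the vector $D(\alpha)Hy$ vanishes beyond position $\sigma$. So
by~\eqref{eq:inter}, $N(\alpha)$ maps $PE'$ into $PE_\sigma$. On $\F[X]/(X^n)$,
the map $N(\alpha)$ is multiplication by a polynomial of valuation at most $j$,
and its kernel has dimension at most $j$. Therefore
$g(\sigma)\ge g(\tau)-s-j$, which proves~\eqref{eq:claim}.

Finally choose $0=\tau_0<\dots<\tau_{n-1}\le t$ with $g(\tau_k)=k$. Let $S_k$ be
spanned by the $\ell_i$ with $\tau_{k-1}<i\le\tau_k$. Then
$t\ge\sum_k\dim S_k$, and Lemma~\ref{lem:window} applies by~\eqref{eq:claim}.
\end{proof}

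\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a program with $t$ products. The $i$th product, together with the
linear maps that follow it, acts on the $n+w+s$ registers by a matrix
$M_i=C_i+\ell_i(a)\,u_iv_i^{\mathsf T}$. Here $C_i$ is a constant matrix, $u_i$
and $v_i$ are constant vectors, and $\ell_i$ is homogeneous. On the first $n+w$
registers the program computes the matrix
\[
 F=\Pi M_t\cdots M_1J,
\]
for a constant input map $J$ and a constant output map $\Pi$. We have $F=I+N$ in
case~(i) and $F=(I+N)^{-1}$ in case~(ii).

Write $C_{(j,i]}=C_i\cdots C_{j+1}$, which is the identity if $i=j$. Setting
$a=0$ gives $\Pi C_{(0,t]}J=I$. Let $P$ have $j$th column $\Pi C_{(j,t]}u_j$,
and let $Q$ have $i$th row $v_i^{\mathsf T}C_{(0,i-1]}J$. Let $K$ be the
strictly lower triangular matrix with $K_{ij}=v_i^{\mathsf T}C_{(j,i-1]}u_j$ for
$j<i$. With $D=\operatorname{diag}(\ell_1,\dots,\ell_t)$, expanding the product
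of the $M_i$ gives
\begin{equation}\label{eq:transfer}
 F=I+\sum_{k\ge0}PD(KD)^kQ=I+PD(I-KD)^{-1}Q.
\end{equation}

In case~(ii), the terms of degree $k+1$ give $N^{k+1}=(-P)D(-KD)^kQ$. If we
number the products backwards, $-K$ becomes upper triangular and all its corners
vanish. Lemma~\ref{lem:rep} applies with $s=0$.

In case~(i), let $H=QP-K$. We use the usual formula for the inverse of a linear
system, over formal series in the non-commuting $a_i$. Put $Z=(I-KD)^{-1}Q$, so
that $F=I+PDZ$. Then $(I+HD)Z=Q+QPDZ=QF$, and hence
\[
 F^{-1}=I-PDZF^{-1}=I-PD(I+HD)^{-1}Q.
\]
Since $F^{-1}=\sum_k(-N)^k$, the terms of degree $k+1$ give~\eqref{eq:rep}.

It remains to bound the corners of $H$. For $j\le\tau<i$, the definitions give
\[
 H_{ij}=v_i^{\mathsf T}C_{(\tau,i-1]}\,(G_\tau-I)\,C_{(j,\tau]}u_j,
 \qquad\text{where}\quad G_\tau=C_{(0,\tau]}J\cdot\Pi C_{(\tau,t]}.
\]
As $\Pi C_{(\tau,t]}\cdot C_{(0,\tau]}J=I$, the matrix $G_\tau$ is a projection
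of rank $n+w$ in dimension $n+w+s$. So $G_\tau-I$ has rank $s$, and the corner
has rank at most $s$. Lemma~\ref{lem:rep} concludes the proof.
\end{proof}

For $s=o(n)$, the halving algorithm comes within a factor $1/\ln2+o(1)$ of
bound~(i).

\begin{proposition}
Over an infinite field, for $1\le s\le n$, a non-commutative skew program
performs $B\gets AB\bmod X^n$ with $s$ extra registers and at most
$n\lceil\log_2(n/s)\rceil+2n$ products. For $s=0$, at most
$n\lceil\log_2n\rceil$ products suffice.
\end{proposition}
\begin{proof}
By transposed evaluation and interpolation, a $p\times q$ Toeplitz matrix-vector
product has a bilinear formula with $p+q-1$ products. It can be accumulated with
as many products and no extra register~\cite[\S2]{DG}. So each level of halving
by~\eqref{eq:split} uses at most $n$ products. After $\lceil\log_2(n/s)\rceil$
levels, the blocks have sizes $k\le s$. We multiply each one into the extra
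registers, with $2k-1$ products, and move it back. For $s=0$ we continue to size
$1$, where nothing is left to do.
\end{proof}

\begin{remark}
Some restriction on the programs is necessary. Over an infinite field, let
\textsf{MUL} be the in-place version of evaluation and interpolation, with
$2m-1$ products at size $m$. Count only multiplications and divisions that are
not by constants. The estimates of Sections~\ref{sec:acc} and~\ref{sec:over}
hold for this count with $\M(m)=2m$. So Algorithm~\ref{alg:over} solves both
problems with $O(n)$ such operations and $O(1)$ extra field elements.
\end{remark}

\begin{remark}
Bound~(ii) carries over to the Euclidean remainder. Let $C=A^{-1}B\bmod X^n$.
The division of $X^{2n}\rev(B)$ by the monic polynomial $X^{n+1}\rev(A)-1$, of
degree $2n$, has quotient $\rev(C)$. Its remainder is therefore congruent to
$\rev(C)$ modulo $X^n$. Thus a non-commutative skew program for the remainder,
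with multipliers linear in the divisor, needs $\Omega(n\log n)$ products with
any amount of memory.
\end{remark}

\section{Fast over-place Newton iteration}\label{sec:newton}
Theorem~\ref{thm:main} does not require the multiplier to be stored. This lets
us treat non-linear maps as well. Fix a rational function $\Phi=P/Q$ with
$P,Q\in\F[y,z]$, and let $\Phi'=\partial\Phi/\partial y$. We call a point
\emph{regular} if neither $Q$ nor $\Phi'$ vanishes there.

\begin{algorithm}[ht]
\caption{Over-place evaluation of a rational map.}\label{alg:phi}
\begin{algorithmic}[1]
\REQUIRE $A$, $B$ of size $n$, with $(b_0,a_0)$ regular.
\READONLY $A$.
\ENSURE $B\gets\Phi(B,A)\bmod X^n$.
\WHILE{$n>1$}
\STATE Let $h=\lceil n/2\rceil$, $L=B_{[0,h)}$ and $H=B_{[h,n)}$;
\STATE $H\gets\Phi'(L,A)\,H\bmod X^{n-h}$;\hfill\COMMENT{Algorithm~\ref{alg:over}}
\STATE $H\pe\Phi(L,A)_{[h,n)}$;\hfill\COMMENT{Lemma~\ref{lem:self}}
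\STATE $n\gets h$;
\ENDWHILE
\STATE $b_0\gets\Phi(b_0,a_0)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:phi}
Algorithm~\ref{alg:phi} replaces $B$ by $\Phi(B,A)\bmod X^n$, in-place, in
$O(\M(n))$ operations. Conversely, let $C$ have size $n$, and let $b_0\in\F$ be
given with $(b_0,a_0)$ regular and $\Phi(b_0,a_0)=c_0$. Within the same bounds,
$C$ can be replaced by the solution $B$ of $\Phi(B,A)\equiv C\bmod X^n$ that has
constant term $b_0$.
\end{theorem}
\begin{proof}
Since $2h\ge n$, Taylor's formula gives
\[
 \Phi(L+X^hH,A)\equiv\Phi(L,A)+X^h\,\Phi'(L,A)\,H\pmod{X^n}.
\]
So an iteration writes the high part of the result and leaves the same problem
on $L$. By Proposition~\ref{prop:light}, the series $\Phi(L,A)$ and $\Phi'(L,A)$
are light. Their source is disjoint from $H$, and the second has a non-zero
constant term. Also $n-h\ge n/3$. By Theorem~\ref{thm:main} and
Lemma~\ref{lem:self}, an iteration is in-place and costs $O(\M(n))$. These costs
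have a geometric sum.

For the converse, write $b_0$ in the first cell and undo the iterations in
reverse order. The sizes $\lceil n/2^j\rceil$ are recomputed from $n$. At each
size, $L$ already holds the low part of $B$. We subtract $\Phi(L,A)_{[h,n)}$
from $H$, and then multiply $H$ by the light series $1/\Phi'(L,A)$.
\end{proof}

\begin{corollary}
A series $B$ known modulo $X^n$ can be replaced in-place, in $O(\M(n))$
operations,
\begin{enumerate}[label=(\roman*)]
\item by $1/B$, if $b_0\ne0$;
\item by $B^{1/k}$, for a fixed $k$ that is non-zero in $\F$, given a $k$th root
  of $b_0\ne0$;
\item by $\log B$ if $b_0=1$, or by $\exp B$ if $b_0=0$, in characteristic zero
  or at least $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i) take $\Phi=1/y$. For (ii) use the converse with $\Phi=y^k$.

For (iii) we have $\log(L+X^hH)\equiv\log L+X^hH/L\bmod X^n$. The proof of
Theorem~\ref{thm:phi} thus applies in both directions, once we know that
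$\log L$ is light. The coefficients $k\,l_k$ of $X\,dL/dX$ can be generated in
order, so $G=(X\,dL/dX)/L$ is light. For $1\le k<n$, the coefficient of $X^k$ in
$\log L$ is $g_k/k$. To accumulate a slice of $\log L$, we multiply the target
cell for each degree $k\ge1$ by $k$, accumulate the slice of $G$, and divide by
$k$.
\end{proof}

\section{Fast over-place polynomial operations}\label{sec:poly}
\subsection{Euclidean division and accumulating products}
We return to the other operations that carry a logarithmic factor in~\cite{DG}.

\begin{theorem}
Let $B$ be a read-only polynomial of degree $n\ge1$. The following can be done
in-place.
\begin{enumerate}[label=(\roman*)]
\item For $A$ of degree $m+n$ with $m\ge0$: replacing $A$ by its quotient and
  remainder modulo $B$, the inverse operation, and $R\pe A\bmod B$ with $A$
  restored. Each takes $O\bigl((\frac mn+1)\M(n)\bigr)$ operations.
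\item For read-only $A$ and $C$ of size $n$: the accumulation $R\pe AC\bmod B$,
  in $O(\M(n))$ operations.
\item For a $p\times q$ Toeplitz-like matrix $T$, given by generators of length
  $\alpha$: the accumulation $\vec c\pe T\vec b$, in
  $O\bigl(\alpha\frac{p+q}{\ell}\M(\ell)\bigr)$ operations, where
  $\ell=\min(p,q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use block long division, as in~\cite{DG}. Let the part of $A$ not yet
treated have size $k+n$, starting from $k=m+1$, and let $d=\min(k,n)$. The next
$d$ coefficients of the quotient form a polynomial $Q$ with
\[
 \rev(Q)=\rev\bigl(A_{[k+n-d,\,k+n)}\bigr)/\rev(B)\bmod X^d.
\]
We compute $Q$ over these $d$ cells by Corollary~\ref{cor:main}. We subtract
$QB\bmod X^n$ from the $n$ cells just below them by Lemma~\ref{lem:self}, and
decrease $k$ by $d$. There are $\lceil(m+1)/n\rceil$ such steps, each of cost
$O(\M(n))$. Each can be undone at the same cost. For the accumulation, we
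divide, add the remainder to $R$, and undo the division.

(ii) The quotient $Q$ of $AC$ by $B$, taken with size $n$, satisfies
$\rev(Q)=X\rev(A)\rev(C)/\rev(B)\bmod X^n$. This series is light. By reversing
the target, every slice of $Q$ thus has an accumulator of cost $O(\M(n))$ and
width $\epsilon n+O(1)$. We apply Lemma~\ref{lem:thin} to $AC-BQ$, and then
Lemma~\ref{lem:self}.

(iii) The matrix $T$ is a sum of $\alpha$ products of a $p\times\ell$ by an
$\ell\times q$ Toeplitz matrix, whose entries are zeros or entries of the
generators~\cite[\S6]{DG}. Cut the longer of $\vec b$ and $\vec c$ into blocks
of lengths between $\ell$ and $2\ell$. For each term and each block, we must
accumulate a slice of $G_1F$, where $F$ is a slice of $G_2G_3$. Here the $G_i$
have size $O(\ell)$, and their coefficients are stored or zero. Two applications
of Lemma~\ref{lem:thin} and one of Lemma~\ref{lem:self} do this in
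$O(\M(\ell))$ operations.
\end{proof}

\subsection{Changes of basis}
Some classical changes of basis factor into diagonal and triangular Toeplitz
matrices whose entries need not be stored.

\begin{proposition}
A polynomial $F$ of size $n$ can be replaced in-place, in $O(\M(n))$ operations,
\begin{enumerate}[label=(\roman*)]
\item by $F(X+\gamma)$, in characteristic zero or at least $n$;
\item by its values at $1,q,\dots,q^{n-1}$, and conversely, if $q\ne0$ and these
  points are distinct.
\end{enumerate}
\end{proposition}
\begin{proof}
For $G=F(X+\gamma)$ we have
$k!\,g_k=\sum_{j\ge k}\frac{\gamma^{j-k}}{(j-k)!}\,j!\,f_j$, as in~\cite{ASU}.
For (ii), let $\pi_k=\prod_{i=1}^k(q^i-1)$. Passing through the Newton basis, as
in~\cite{BS}, gives
\[
 q^{ij}=\sum_{k=0}^{\min(i,j)}\frac{\pi_i}{\pi_{i-k}}\cdot
 \frac{q^{k(k-1)/2}}{\pi_k}\cdot\frac{\pi_j}{\pi_{j-k}}.
\]
Both maps are therefore products of at most five invertible diagonal or
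triangular Toeplitz matrices. The defining entries of each can be generated in
order, with $O(1)$ registers and $O(1)$ operations per entry. In particular
$\sum\gamma^kX^k/k!$ and $\sum X^k/\pi_k$ are light, and so are their inverses.
Theorem~\ref{thm:main} applies to each Toeplitz factor and to its inverse.
\end{proof}

\section{Conclusion}
Given an in-place accumulating product, overwriting a power series by a product,
a quotient or an inverse costs only a constant factor more, in time and in
space. The logarithmic factor in~\cite{DG} is optimal for non-commutative skew
programs, but it is not inherent in the problems.

Two questions remain. We do not know whether Theorem~\ref{thm:lower} holds for
skew programs that use commutativity. Its proof would need a substitute for the
first step of Lemma~\ref{lem:rep}. We have also made no attempt to reduce the
constants, which multiply along nested accumulators. A version that competes
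with the halving algorithm at practical sizes would need much smaller ones.

\end{document}
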